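\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}

\newenvironment{proof}{\noindent {\em Proof.}}{\hfill $\square$ \medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\begin{frontmatter}

\title{Differential positivity at every speed and at some speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the differential positivity of a smooth system $\dot x=\rho(x)f(x)$ depends on the speed $\rho>0$. In the basin of a compact connected attractor whose fixed points are hyperbolic, strict differential positivity holds at every speed in exactly two cases. Either the attractor is an oriented, possibly branched, normally hyperbolic set of dimension at most one, or it has no fixed point and expands an oriented dominant direction transversal to the flow. For gradient-like attractors, it holds at some speed if and only if a cone field is contracted after a rank-one correction of the Jacobian along $f$, with zero mean on the limit cycles. Both results rest on an exact criterion, linear in $1/\rho$, for a dominated splitting to survive a change of speed.
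\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Positivity of a linear system $\dot x=Ax$ does not depend on the unit of time. If $e^{At}$ contracts a cone, so does $e^{\rho At}$ for any constant $\rho>0$, with the same Perron-Frobenius vector.

Differential positivity \cite{Forni2016} asks that the linearized flow of a nonlinear system $\Sigma:\dot x=f(x)$ contract a field of cones. The unit of time may now vary with the state. For a smooth function $\rho>0$, which we call a \emph{speed}, the system
\[
\Sigma_\rho:\quad \dot x=\rho(x)f(x)
\]
has the same phase portrait as $\Sigma$. Its linearization is different, because neighboring trajectories slide past each other. Is differential positivity a property of the phase portrait or of the speed?

The question comes from the converse theorem of Forni, Mauroy and Sepulchre \cite{FMS}, which extends \cite{Mauroy2015}: a system is strictly differentially positive in the basin of a one-dimensional normally hyperbolic compact attractor. This implication cannot be reversed. For every $d>0$ the system
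\begin{equation}
\label{eq:cells}
\dot x_1=x_1-x_1^3+d(x_2-x_1),\qquad \dot x_2=x_2-x_2^3+d(x_1-x_2)
\end{equation}
contracts the positive orthant, yet its global attractor is two-dimensional for $d<1/2$. On the other hand, normal hyperbolicity of an invariant curve, in its pointwise form, is insensitive to the speed. It therefore gives differential positivity of all the systems $\Sigma_\rho$ at once. Our first result is that this stronger conclusion is a characterization, once the curve is allowed to branch.

\begin{thm}
\label{thm:intro}
Let a smooth system on $\real^n$, $n\geq2$, have a compact global attractor whose fixed points are hyperbolic. The system is strictly differentially positive at every speed if and only if the attractor is a normally hyperbolic network.
\end{thm}

A normally hyperbolic network is a finite union of trajectories, tangent to a continuous oriented line field that dominates a contracting complement (Definition \ref{def:types}). For strictly cooperative systems it is a point or an arc. For attractors that are not global there is exactly one further case, which has positive entropy (Theorem \ref{thm:every}).

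The opposite question is whether a suitable speed can create differential positivity. A speed adds to the Jacobian the rank-one term $f\,d\log\rho$. A necessary condition is thus that a cone field be contracted after adding $f\,\eta$, for some one-form $\eta$ with zero integral on closed orbits. For gradient-like attractors this condition is sufficient, although $\eta$ need not be closed (Theorem \ref{thm:some}). As a consequence, a planar system with hyperbolic fixed points becomes strictly differentially positive in the basin of an attractor, at some speed, as soon as the strict Kamke inequalities hold \emph{on the nullclines}.

Work on differential positivity, including the synthesis of cones \cite{Kousoulidis2019} and the study of generic and recurrent behavior \cite{Niu2024,Niu2026}, takes the speed as given. Changes of speed are classical in hyperbolic dynamics: Anosov flows remain Anosov \cite{Anosov1967}, and the new bundles are given by integrals along trajectories \cite{Parry1986,Gelfert2010}. We use the same integrals. That domination in the full tangent bundle can depend on the speed has been remarked in the study of projectively Anosov flows (cf.\ \cite{Noda2000}), and we do not claim this observation. The position of $f$ in an invariant splitting is studied in \cite{Araujo2013}. Domination is extended from the chain recurrent set by a transversality condition in \cite{Hammerlindl2016}, and shear along wandering orbits is used to build splittings there and in \cite{RHRHU2016}. Measuring transversality by an integral is Melnikov's idea, see \cite{Palmer1984}, and discarding the direction of the flow is the idea of transverse contraction \cite{Borg1960,Manchester2014}. To our knowledge, the exact criterion of Theorem \ref{thm:melnikov} and the two characterizations drawn from it are new.

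Section \ref{sec:speed} describes the effect of the speed on the linearization, and Section \ref{sec:diff+} relates cones to splittings. Section \ref{sec:admissible} determines the speeds at which a splitting survives. Sections \ref{sec:every} and \ref{sec:some} treat every speed and some speed. Section \ref{sec:example} shows that an unstable cycle can obstruct the second result.

\section{Changes of speed}
\label{sec:speed}

\subsection{Attractors and differential stability}

Throughout, $f$ is a $C^\infty$ vector field on a Riemannian manifold $\calX$ of dimension $n\geq2$, with flow $\psi^t$. An \emph{attractor} $\calA$ is a compact, connected, invariant, asymptotically stable set, and $\calB$ is its basin. A smooth Lyapunov function provides arbitrarily small compact neighborhoods $\calU$ of $\calA$ such that $f$ points strictly inward on the boundary and $\bigcap_{t\geq0}\psi^t(\calU)=\calA$. Attractors and basins do not depend on the speed.

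For differential stability our question has a short answer. At a fixed point $p$ the Jacobian of $\rho f$ is $\rho(p)\partial f(p)$. A hyperbolic sink thus remains one at every speed, and the system is contractive in its basin \cite[Theorem 2]{FMS}.

\subsection{Corrected linearizations}

Given a smooth one-form $\eta$, consider along the trajectories of $\Sigma$ the equation
\begin{equation}
\label{eq:corrected}
\dot{\delta x}=\partial f(x)\,\delta x+\eta_x(\delta x)\,f(x).
\end{equation}
Denote by $\Phi_\eta^t$ its flow on $T\calX$, so that $\Phi_0^t=\partial\psi^t$. Since $\partial(\rho f)=\rho\,(\partial f+f\,d\log\rho)$, the linearized flow of $\Sigma_\rho$ is $\Phi_{d\log\rho}$ up to a reparameterization of time. It is convenient to use the \emph{slowness} $h:=1/\rho$. Direct substitution gives three properties.
\begin{itemize}
\item[(P1)] $\Phi_\eta^t v-\partial\psi^t(x)v\in\real f(\psi^t(x))$ for all $v\in T_x\calX$.
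\item[(P2)] $\Phi_\eta^tf(x)=e^{b_t(x)}f(\psi^t(x))$, where $b_t(x):=\int_0^t\eta(f)(\psi^s(x))\,ds$.
\item[(P3)] Let $\theta:=dh+h\eta$. If $v(t)$ solves \eqref{eq:corrected} and $\dot c=-\theta(v)$, then $v+cf/h$ solves \eqref{eq:corrected} with $\eta$ replaced by $-dh/h$.
\end{itemize}

We call $\eta$ \emph{neutral} on a compact invariant set $\Lambda$ if $\int\eta(f)\,d\mu=0$ for every invariant probability measure $\mu$ on $\Lambda$. Then $b_t/t\to0$ uniformly on $\Lambda$ as $|t|\to\infty$. Exact forms are neutral.

For a given ergodic measure, all neutral forms give the same Lyapunov spectrum. This is clear at a fixed point. Otherwise the line $\real f$ has exponent zero by (P2) and recurrence, and the flow induced on $T\calX/\real f$ does not depend on $\eta$ by (P1).

\section{Differential positivity}
\label{sec:diff+}

We follow \cite{Forni2016,FMS}. Cone fields are continuous, and their cones are closed, convex, pointed and solid.

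\begin{defi}
$\Sigma$ is strictly differentially positive in $\calB$ if there are cone fields $\calK$ and $\calR\subset\mathrm{int}\,\calK\cup\{0\}$ on $\calB$, with all pairs $(\calK(x),\calR(x))$ linearly isomorphic, and a time $T>0$, such that $\partial\psi^t(x)\calK(x)$ is contained in $\calK(\psi^t(x))$ for $t\geq0$ and in $\calR(\psi^t(x))$ for $t\geq T$.
\end{defi}

When we say that this holds at several speeds, the cone fields may depend on the speed.

\begin{defi}
A continuous $\Phi_\eta$-invariant splitting $T_\Lambda\calX=W\oplus N$ over a compact invariant set $\Lambda$ is dominated if, for some $C,\lambda>0$,
\begin{equation}
\label{eq:domination}
|\Phi_\eta^t\nu|\,|v|\leq Ce^{-\lambda t}\,|\Phi_\eta^tv|\,|\nu|
\end{equation}
for all $x\in\Lambda$, $v\in W(x)$, $\nu\in N(x)$ and $t\geq0$. Its rank is $\dim W\in\{1,\dots,n-1\}$. It is oriented if $W$ is spanned by a continuous unit vector field $\bw$.
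\end{defi}

We use the following standard facts \cite{Ruelle1979,Crovisier2015}. A dominated splitting of given rank is unique. It persists, and varies continuously, under uniformly small changes of the coefficients of \eqref{eq:corrected}. The direction of a vector outside $N$ approaches $W$ in forward time, and that of a vector outside $W$ approaches $N$ in backward time. Finally, there is the \emph{cone criterion}: if $\Phi_\eta$ preserves a cone field $\calK$ over $\Lambda$ and maps $\calK\setminus\{0\}$ into $\mathrm{int}\,\calK$ after a fixed time, then it has an oriented dominated splitting, with $\bw\in\mathrm{int}\,\calK$ and $N\cap\calK=\{0\}$. For $\eta=0$, $\bw$ is the Perron-Frobenius vector field.

The next two lemmas are known in substance. The passage from $\calU$ to $\calB$ in the first is the construction of \cite{FMS}.

\begin{lem}
\label{lem:cones}
$\Sigma$ is strictly differentially positive in $\calB$ if and only if $\partial\psi^t$ has an oriented dominated splitting over $\calA$.
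\end{lem}

\begin{proof}
One direction is the cone criterion. For the other, write $v=\alpha(v)\bw+\pi v$ with $\pi v\in N$. Let $q_0(v):=\alpha(v)^2-|\pi v|^2$ and $a(x):=\frac{d}{dt}|\partial\psi^t(x)\bw(x)|$ at $t=0$. Put
\[
q(v):=\int_0^Te^{-2A_t}q_0(\partial\psi^t(x)v)\,dt,\qquad A_t:=\int_0^ta(\psi^s(x))\,ds .
\]
The form $q$ has signature $(1,n-1)$. Along the linearized flow,
\[
\dot q=2aq+e^{-2A_T}q_0(\partial\psi^T(x)v)-q_0(v).
\]
For large $T$ the last two terms add up to at least $|\pi v|^2/2$. Hence $\dot q>0$ on the nonzero null vectors of $q$. This remains true on a small neighborhood $\calU$ after replacing $q_0$ and $a$ by smooth approximations.

Write the half of $\{q\geq0\}$ that contains $\bw$ as $\{\beta(v)\geq\|v\|\}$, with $\beta$ a one-form and $\|\cdot\|^2=\beta^2-q$ positive semidefinite. Let $\calK_s:=\{\beta(v)\geq e^s\|v\|\}$. For small $\varepsilon>0$, both $\calK_0$ and $\calK_\varepsilon$ are invariant on $\calU$, and the time-one map sends the first into the second. Take $\calK=\calK_0$ and $\calR=\calK_\varepsilon$ on $\calU$. If $x\in\calB\setminus\calU$ reaches $\calU$ at time $\tau$, let $\calK(x)$ and $\calR(x)$ be the preimages of $\calK_\tau$ and $\calK_{\tau+\varepsilon}$ under $\partial\psi^\tau(x)$. Then $\calK$ is invariant, and it is mapped into $\calR$ for $t\geq1+\varepsilon$.
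\end{proof}

\begin{lem}
\label{lem:exponents}
Let $W$ be a continuous, proper, nonzero, $\Phi_\eta$-invariant subbundle over $\Lambda$. Suppose that, for every ergodic measure, the Lyapunov exponents on $W$ are all larger than those on $T\calX/W$. Then $W$ is the dominant bundle of a dominated splitting.
\end{lem}

\begin{proof}
A continuous subadditive family over a compact set, whose growth rate is negative for every ergodic measure, is bounded by $C-\lambda t$ for some $C,\lambda>0$ (see \cite{Schreiber1998} and \cite[Proposition 3]{Araujo2013}). Apply this to $\log\|\Phi_\eta^t|_{T\calX/W}\|+\log\|(\Phi_\eta^t|_W)^{-1}\|$. For large $t$, $\Phi_\eta^{-t}$ then acts as a contraction on the affine space of continuous complements of $W$. Its fixed point is $N$.
\end{proof}

\section{The speeds that preserve domination}
\label{sec:admissible}

\subsection{A Melnikov integral}

Let $\eta$ be neutral on a compact invariant set $\Lambda$, and let $\Phi:=\Phi_\eta$ have a dominated splitting $W\oplus N$ of rank $r$. The case $\eta=0$ suffices for Section \ref{sec:every}. Decompose $f=f_W+f_N$ and define the subsets of $\Lambda$
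\begin{gather*}
\Lambda_W:=\{f_N=0\},\qquad \Lambda_N:=\{f_W=0\},\\
G:=\Lambda\setminus(\Lambda_W\cup\Lambda_N),\qquad S:=\{|f_W|=|f_N|\}.
\end{gather*}
Both components of $f$ satisfy (P2), so $\Lambda_W$ and $\Lambda_N$ are compact and invariant. The compact set $S$ consists of the fixed points and of points of $G$. Along a trajectory in $G$, the ratio $|f_W|/|f_N|$ goes from $0$ to $\infty$. The trajectory thus comes from $\Lambda_N$, meets $S$, and tends to $\Lambda_W$. In particular, $G$ contains no recurrent point.

By neutrality, $|\Phi^tf_W|$ and $|\Phi^tf_N|$ are at most $Ce^{\lambda|t|/2}$. Here and below, $C$ may change from line to line. With \eqref{eq:domination} we obtain, for $v\in W(x)$ and $\nu\in N(x)$,
\begin{subequations}
\label{eq:estimates}
\begin{align}
|\Phi^tv|\,|f_N(x)|&\leq Ce^{\lambda t}|v|\,|\Phi^tf_N(x)|\leq Ce^{\lambda t/2}|v| && t\leq0, \label{eq:back}\\
|\Phi^t\nu|\,|f_W(x)|&\leq Ce^{-\lambda t}|\nu|\,|\Phi^tf_W(x)|\leq Ce^{-\lambda t/2}|\nu| && t\geq0. \label{eq:forward}
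\end{align}
\end{subequations}
For any smooth function $h$, with $\theta=dh+h\eta$, define on $G\cup S$
\begin{equation}
\label{eq:M}
M_h(x):=h(x)-\int_{-\infty}^0\theta(\Phi^tf_W(x))\,dt+\int_0^\infty\theta(\Phi^tf_N(x))\,dt .
\end{equation}
By \eqref{eq:estimates}, the integrals converge locally uniformly on $G$ and uniformly on $S$. So $M_h$ is continuous on each of these sets. It is linear in $h$ and equals $h$ at the fixed points. For $x\in G$ and every $T$,
\begin{equation}
\label{eq:Minv}
\begin{split}
M_h(x)&=e^{b_T(x)}h(\psi^T(x))-\int_{-\infty}^T\theta(\Phi^tf_W(x))\,dt+\int_T^\infty\theta(\Phi^tf_N(x))\,dt\\
&=e^{b_T(x)}M_h(\psi^T(x)).
\end{split}
\end{equation}
Indeed, the derivative in $T$ of the middle expression is $e^{b_T}\theta(f)-\theta(\Phi^Tf)=0$. The sign of $M_h$ is therefore constant along trajectories.

\begin{thm}
\label{thm:melnikov}
Let $\eta$ be neutral on $\Lambda$, let $\Phi_\eta$ have a dominated splitting of rank $r$, and let $h>0$ be smooth. The linearized flow of $\Sigma_{1/h}$ has a dominated splitting of rank $r$ over $\Lambda$ if and only if $M_h$ has no zero in $G$. If the given splitting is oriented and $M_h>0$ on $G$, the new one is oriented.
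\end{thm}

\begin{proof}
Write $\widehat\Phi:=\Phi_{-dh/h}$. Since $h$ is bounded above and below on $\Lambda$, it suffices to study the splittings of $\widehat\Phi$. Suppose first that $M_h$ has no zero in $G$. By compactness, $|M_h|$ is bounded away from zero on $S$.

\underline{An invariant bundle}. On $\Lambda_W$ put $\widehat W:=W$. For $x\in\Lambda\setminus\Lambda_W$ put
\[
\widehat W(x):=\Big\{v+c_x(v)\frac{f(x)}{h(x)}\,:\,v\in W(x)\Big\},\qquad c_x(v):=-\int_{-\infty}^0\theta(\Phi^tv)\,dt .
\]
This space has dimension $r$ because $f(x)\notin W(x)$. The bundle $\widehat W$ is $\widehat\Phi$-invariant, by (P1) on $\Lambda_W$ and by (P3) elsewhere. It is continuous off $\Lambda_W$ by \eqref{eq:back}.

\underline{Continuity at $\Lambda_W$}. Let $D(x):=h(x)+c_x(f_W(x))$. When $D(x)\neq0$, the space $\widehat W(x)$ is the graph of the map $v\mapsto c_x(v)f_N(x)/D(x)$ from $W(x)$ to $N(x)$. By \eqref{eq:back} this map has norm at most $CJ(x)/|D(x)|$, where
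\[
J(x):=\int_{-\infty}^0e^{\lambda t}|\Phi^tf_N(x)|\,dt .
\]
The function $J$ is continuous on $\Lambda$ and vanishes on $\Lambda_W$. Let $x_m\notin\Lambda_W$ converge to $x_*\in\Lambda_W$. We must show that $J(x_m)/|D(x_m)|\to0$, and we may pass to subsequences.

If $|f_W(x_m)|\leq|f_N(x_m)|$ for all $m$, then $x_*$ is a fixed point. Dominated convergence, based on \eqref{eq:back}, gives $D(x_m)\to h(x_*)>0$, and the claim follows.

Otherwise we may assume $x_m=\psi^{T_m}(y_m)$ with $y_m\in S\cap G$ and $T_m>0$. Dropping the index, \eqref{eq:Minv} and (P2) give
\begin{equation}
\label{eq:DJ}
\begin{split}
e^{b_T(y)}D(x)&=M_h(y)-\int_T^\infty\theta(\Phi^tf_N(y))\,dt,\\
e^{b_T(y)}J(x)&=\int_{-\infty}^0e^{\lambda t}|\Phi^{T+t}f_N(y)|\,dt .
\end{split}
\end{equation}
For $y\in S$ we have $|\Phi^sf_N(y)|\leq Ce^{-\lambda s/2}$ for all real $s$. If $T_m\to\infty$, both integrals in \eqref{eq:DJ} tend to zero, while $|M_h(y_m)|$ stays away from zero. If $T_m$ converges, then $y_m$ tends to a point of $S\cap\Lambda_W$, that is, to a fixed point $p$. Both integrals again tend to zero, and $M_h(y_m)\to h(p)$. This proves continuity.

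\underline{Domination}. An ergodic measure is carried by $\Lambda_W$ or by $\Lambda_N$, and it gives the same spectrum to $\Phi$ and $\widehat\Phi$. On $\Lambda_W$, the two flows agree on $T\calX/W=T\calX/\widehat W$ by (P1). So this quotient carries the $n-r$ smallest exponents. On $\Lambda_N$, the bundle $N$ is $\widehat\Phi$-invariant and complementary to $\widehat W$, and the two flows agree on $T\calX/N$. So $\widehat W$ carries the $r$ largest exponents. In both cases Lemma \ref{lem:exponents} applies.

\underline{Orientation}. Let $W=\real\bw$. Off $\Lambda_W$, the bundle $\widehat W$ is spanned by
\begin{equation}
\label{eq:what}
\widehat\bw:=\bw+c_x(\bw)f/h ,
\end{equation}
whose component in $W$ is $(D/h)\bw$. If $M_h>0$ on $G$, the cases above show that $D>0$ near $\Lambda_W$. Then $\widehat\bw/|\widehat\bw|$ extends continuously by $\bw$.

\underline{Necessity}. Now let $h>0$ be arbitrary, and let $\widehat\Phi$ have a dominated splitting $W'\oplus N'$ of rank $r$. Apply the first part to the set $\Lambda_W\cup\Lambda_N$, where the condition on $M_h$ is void. By uniqueness, $W'=W$ on $\Lambda_W$. On $\Lambda_N$, the bundle $N$ is a continuous invariant complement of $W'$, so $N'=N$.

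Fix $x\in G$. By (P3), the following are nonzero solutions for $\widehat\Phi$, with $f/h$ evaluated at $\psi^t(x)$:
\begin{align*}
u^-(t)&:=\Phi^tf_W(x)-\Big(\int_{-\infty}^t\theta(\Phi^sf_W(x))\,ds\Big)\frac fh,\\
u^+(t)&:=\Phi^tf_N(x)+\Big(\int_t^\infty\theta(\Phi^sf_N(x))\,ds\Big)\frac fh .
\end{align*}
Apply \eqref{eq:forward} at $\psi^t(x)$. The component of $u^+(t)$ in $W$ is $O(|\Phi^tf_N(x)|)$. Since $|f_N|/|f_W|\to0$, its component in $N$ is $(1+o(1))\Phi^tf_N(x)$ as $t\to\infty$. Thus the direction of $u^+(t)$ stays away from $W$. It also stays away from $W'$, because the trajectory tends to $\Lambda_W$. Hence $u^+(0)\in N'(x)$. The symmetric argument in backward time gives $u^-(0)\in W'(x)$. Therefore
\[
0\neq u^-(0)+u^+(0)=M_h(x)\,f(x)/h(x),
\]
and $M_h(x)\neq0$.
\end{proof}

\begin{remm}
Prescribe a sign at each point of $G$. The slownesses $h$ for which $M_h$ has these signs form a convex cone, and orientability is constant along segments in this cone. So if $\Sigma$ is strictly differentially positive in $\calB$, the slownesses that preserve this property form a disjoint union of convex cones.
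\end{remm}

\subsection{Splittings that survive every speed}

\begin{cor}
\label{cor:every}
Let $\partial\psi^t$ have a dominated splitting $W\oplus N$ of rank $r$ over a compact invariant set $\Lambda$. Every $\Sigma_\rho$ has a dominated splitting of rank $r$ over $\Lambda$ if and only if $f(x)\in W(x)\cup N(x)$ for all $x\in\Lambda$. If this fails at $x$, domination is destroyed by a speed that is arbitrarily close to $1$ in the uniform norm and equals $1$ outside an arbitrarily small neighborhood of $x$.
\end{cor}

\begin{proof}
Take $\eta=0$. If $G$ is empty, Theorem \ref{thm:melnikov} applies to every $h$. Let $x\in G$. The limit sets of $x$ do not contain $x$, so there is a small flow box centered at $x$ that the trajectory of $x$ crosses only once. Use coordinates $(z,t)$ in which $f=\partial_t$. The $z$-component $v$ of $f_W(x)$ is nonzero, since $f_W(x)$ is not a multiple of $f(x)$.

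Let $g=\chi(t)g_0(z)$ be supported in the box, with $\int\chi=1$, $g_0(0)=0$ and $dg_0(0)v=1$. Replacing $g_0(z)$ by $\varepsilon g_0(z/\varepsilon)$ makes $g$ uniformly small. Letting $T\to\infty$ in \eqref{eq:Minv},
\[
M_g(x)=-\int_{-\infty}^\infty dg(\partial\psi^t(x)f_W(x))\,dt=-1 .
\]
Since $M_1=1$, the slowness $h=1+g$ satisfies $M_h(x)=0$.
\end{proof}

\section{Differential positivity at every speed}
\label{sec:every}

\begin{defi}
\label{def:types}
Let $\partial\psi^t$ have an oriented dominated splitting $W\oplus N$ over the attractor $\calA$.
\begin{itemize}
\item $\calA$ is a normally hyperbolic network if it is a finite union of trajectories, $f\in W$ on $\calA$, and $N$ is uniformly exponentially contracted.
\item $\calA$ is transversally expanding if it has no fixed point, $f\in N$ on $\calA$, and $W$ is uniformly exponentially expanded.
\end{itemize}
\end{defi}

A network may be a single point. When it is a $C^1$ curve, it is normally hyperbolic in the pointwise sense of \cite{Hirsch1977}. The definition in \cite{FMS} separates the two rates by constants, a requirement that a change of speed need not preserve.

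\begin{thm}
\label{thm:every}
Let $\calA$ be an attractor whose fixed points are hyperbolic. Then $\Sigma_\rho$ is strictly differentially positive in $\calB$ for every speed $\rho$ if and only if $\calA$ is a normally hyperbolic network or is transversally expanding.

In the first case $\calA$ consists of finitely many sinks, hyperbolic attracting limit cycles, and saddles together with their one-dimensional unstable manifolds. In the second case the flow on $\calA$ has positive topological entropy.
\end{thm}

\begin{proof}
In both cases of Definition \ref{def:types} the set $G$ is empty, so sufficiency follows from Theorem \ref{thm:melnikov} and Lemma \ref{lem:cones}.

Conversely, by Lemma \ref{lem:cones} and Corollary \ref{cor:every}, there is an oriented dominated splitting over $\Lambda=\calA$ with $\calA=\Lambda_W\cup\Lambda_N$. The set $Z:=\calA\setminus\Lambda_W$ is open in $\calA$, and it consists of the points of $\Lambda_N$ that are not fixed. We call an integral curve of $\bw$ in $\calA$ a Perron-Frobenius curve.

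\underline{Every $x\in Z$ is an interior point of a Perron-Frobenius curve}. Let $\calK$ be the contracted cone field. Let $Q_j$ be the set of unit vectors in the cones $\partial\psi^j(y)\calK(y)$, $y\in\calU$. These compact sets decrease to $\{\bw(z):z\in\calA\}$. Choose $j$ and $\delta>0$ such that
\[
|\partial\psi^1(y)v|\geq e^{-\lambda/2}|\partial\psi^1(z)\bw(z)|
\]
whenever $v\in Q_j$ is based at a point $y$ within distance $\delta$ of $z\in\calA$. Reducing $\delta$, through each point of $\calA$ there is a $C^1$ curve with unit tangents in $Q_j$ whose two halves have length $\delta$. Such curves are images under $\psi^j$ of integral curves of a continuous unit vector field in $\calK$.

Start with such a curve through $\psi^{-m}(x)$. Apply $\psi^1$ to it $m$ times, cutting each half back to length at most $\delta$ after every step. The result passes through $x$ and has unit tangents in $Q_{j+m}$. By induction, each half has length at least
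\[
\delta\min_{0\leq i\leq m}\frac{e^{-\lambda i/2}}{|\partial\psi^{-i}(x)\bw(x)|}.
\]
By \eqref{eq:back}, this is bounded below independently of $m$. Parameterize by arc length and let $m\to\infty$. A subsequence converges to a Perron-Frobenius curve through $x$.

\underline{$Z$ is closed}. No nonconstant Perron-Frobenius curve $\gamma$ contained in $\Lambda_N$ can reach a fixed point $p$. Indeed, if $\gamma(0)=p$, then in local coordinates
\[
f(\gamma(s))=s\lambda_p\bw(p)+o(s),
\]
where $\lambda_p$ is the eigenvalue of $\partial f(p)$ on $W(p)$. As $\lambda_p\neq0$, this vector is not in $N(\gamma(s))$ for small $s\neq0$.

Together with the previous step, this shows that maximal Perron-Frobenius curves in $Z$ are defined on all of $\real$. If $Z$ accumulated at a fixed point $p$, the Arzel\`a-Ascoli theorem would give a Perron-Frobenius curve through $p$ in $\Lambda_N$, which is impossible. So $Z$ is closed. Since $\calA$ is connected, $Z=\calA$ or $Z=\emptyset$.

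\underline{The case $Z=\calA$}. There is no fixed point, so $|f|$ is bounded above and below. Taking $\nu=f$ in \eqref{eq:domination} gives $|\partial\psi^t\bw|\geq ce^{\lambda t}$ with $c>0$. Thus $\calA$ is transversally expanding.

Choose $\varepsilon$ so small that the endpoints of any Perron-Frobenius arc of length $\varepsilon$ are at distance at least $\varepsilon/2$. The image of one such arc under $\psi^t$ carries at least $ce^{\lambda t}$ points spaced by $\varepsilon$ in arc length. The preimages of any two of them bound an arc whose length equals $\varepsilon$ at some time in $[0,t]$. These preimages are $(t,\varepsilon/2)$-separated, so the entropy is at least $\lambda$.

\underline{The case $Z=\emptyset$}. Now $f\in W$ on $\calA$. The unstable manifold $\calW^u(p)$ of a fixed point lies in $\calA$. Differentiating $f$ at $p$ along this manifold shows that $T_p\calW^u(p)\subseteq W(p)$. So $p$ is a sink or a saddle with one unstable direction, and the eigenvalues on $N(p)$ have negative real part. For any other ergodic measure, $W=\real f$ has exponent zero, so the exponents on $N$ are negative. The subadditive principle in the proof of Lemma \ref{lem:exponents} shows that $N$ is uniformly contracted.

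Let $p$ be a saddle. For $x\in\calA$ near $p$ we have $x-p=\partial f(p)^{-1}f(x)+O(|x-p|^2)$. The direction of $x-p$ is therefore close to $\pm\bw(p)$, and $|x-p|$ increases along the flow. It follows that $\psi^{-t}(x)\to p$. Hence $\calW^u(p)$ is open in $\calA$.

Let $x\in\calA$ be neither a sink nor a point of the unstable manifold of a saddle. Its $\alpha$-limit set contains no saddle by the above, and no sink by stability. Choose a recurrent point $z$ in this set. Along the trajectory of $z$, the contracted bundle $N$ is uniformly transversal to $f$. A sufficiently long and close return therefore maps a small transversal disc at $z$ into itself as a contraction. So $z$ converges to a hyperbolic attracting limit cycle. This cycle lies in the $\alpha$-limit set of $x$, and by stability it contains $x$.

The union of these cycles is the complement in $\calA$ of the basins of the sinks and the unstable manifolds of the saddles. It is compact, and each cycle is isolated in it, so there are finitely many. Thus $\calA$ is a normally hyperbolic network of the stated form.
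\end{proof}

A global attractor in $\real^n$ is connected and contains a fixed point, so Theorem \ref{thm:intro} follows.

\begin{remm}
The second case occurs for the suspension of Smale's solenoid. Branching occurs in the first case. Take a planar attractor made of a central sink, three saddles and three outer sinks, joined in the form of a tripod. Suppose that each sink has distinct real eigenvalues and that every separatrix arrives tangent to the slow eigenvector. The tangent lines form a continuous line field on a tree, which is orientable, and Lemma \ref{lem:exponents} applies.
\end{remm}

A constant cone rules out branching. The theorem of \cite{FMS} then has a converse within its own class of attractors, up to the pointwise form of normal hyperbolicity.

\begin{cor}
\label{cor:monotone}
Let $\Sigma$ on $\real^n$ have a compact global attractor $\calA$ whose fixed points are hyperbolic. Suppose that $\partial\psi^t(x)(\calK\setminus\{0\})\subseteq\mathrm{int}\,\calK$ for a constant cone $\calK$, all $x$ and all $t>0$. Then $\Sigma$ is strictly differentially positive at every speed if and only if $\calA$ is a point or a normally hyperbolic $C^1$ arc.
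\end{cor}

\begin{proof}
By Theorem \ref{thm:intro} and the cone criterion, we need only show that a network $\calA$ is a point or an arc. The flow preserves the order $\preceq$ defined by $\calK$ \cite{Smith1995}. Choose $a\preceq\calA\preceq b$, and let $x\in\calA$. The image under $\psi^t$ of the broken line from $a$ through $\psi^{-t}(x)$ to $b$ is an increasing curve through $x$. These curves approach $\calA$, and their lengths are bounded because $\calK$ is pointed. A limit is an increasing curve in $\calA$ through $x$. Its endpoints lie below and above all of $\calA$, so they are the minimum and the maximum of $\calA$.

Two different arcs of this kind would produce a simple closed curve $\Gamma\subseteq\calA$. Since $\dim\calA\leq1$, the restriction $\check H^1(\calA)\to\check H^1(\Gamma)$ in \v Cech cohomology would be onto. But $\calA$ is a decreasing intersection of topological balls, so $\check H^1(\calA)=0$. Hence $\calA$ is a point or one increasing arc. The arc is $C^1$ because its finitely many trajectories are tangent to $\bw\in\mathrm{int}\,\calK$.
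\end{proof}

In \eqref{eq:cells} with $d>1/2$, the difference $x_1-x_2$ decays and $\calA$ is a diagonal segment. Every speed then gives a strictly differentially positive system. For $0<d<1/2$ the origin is a source, near which $f$ takes all directions. By Corollary \ref{cor:every}, a uniformly small change of speed then leaves the system without any contracted cone field.

\section{Differential positivity at some speed}
\label{sec:some}

\begin{defi}
An attractor is gradient-like if it contains disjoint sets $\Omega_1,\dots,\Omega_m$, each a hyperbolic fixed point or a hyperbolic attracting limit cycle, such that every other trajectory in it comes from some $\Omega_j$ and tends to some $\Omega_i$ with $i<j$.
\end{defi}

Such an attractor may have any dimension, and no transversality of invariant manifolds is assumed.

\begin{thm}
\label{thm:some}
For a gradient-like attractor $\calA$ the following are equivalent.
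\begin{itemize}
\item[(i)] $\Sigma_\rho$ is strictly differentially positive in $\calB$ for some speed $\rho$.
\item[(ii)] There is a smooth one-form $\eta$, with zero integral on each limit cycle in $\calA$, such that $\Phi_\eta$ has an oriented dominated splitting over $\calA$.
\end{itemize}
In (i) one can take $\rho\leq1$, with $\rho=1$ outside any prescribed neighborhood of the fixed points that have at least two unstable directions.
\end{thm}

\begin{proof}
If (i) holds, take $\eta=d\log\rho$. Assume (ii). Every invariant measure is carried by the sets $\Omega_j$, so $\eta$ is neutral. Cutting off $\eta$ in small balls around the fixed points changes the coefficient $f\,\eta$ of \eqref{eq:corrected} by a uniformly small amount. We may therefore assume that $\eta$ vanishes near the fixed points. By Theorem \ref{thm:melnikov} and Lemma \ref{lem:cones}, it suffices to find $h\geq1$ with $M_h>0$ on $G$.

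\underline{Induction over the unstable manifolds}. Let $\calA_j$ be the set of points of $\calA$ whose $\alpha$-limit set is one of $\Omega_1,\dots,\Omega_j$, and let $\calA_0=\emptyset$. The $\Omega_j$ form a Morse decomposition. Hence $\calA_j$ is compact, and backward convergence to $\Omega_j$ is uniform on compact subsets of $\calA_j\setminus\calA_{j-1}$ \cite{Conley1978}.

Start from $h=1$, and suppose that $M_h>0$ on $G\cap\calA_{j-1}$. If $\Omega_j$ is a sink or a cycle, then $\calA_j\setminus\calA_{j-1}=\Omega_j$ does not meet $G$, and $h$ needs no change. Otherwise $\Omega_j=\{p\}$ and $\calA_j\setminus\calA_{j-1}=\calW^u(p)$ has dimension $k\geq1$. By the uniform backward convergence, the manifold topology of $\calW^u(p)$ is the one induced by $\calX$.

\underline{Coordinates on $\calW^u(p)$}. By Sternberg's theorem \cite{Sternberg1957,Chen1963}, a smooth vector field near a hyperbolic source is smoothly conjugate to a polynomial field whose nonlinear monomials are all resonant. Apply this in $\calW^u(p)$. The eigenvalue $\lambda_p$ on $W(p)$ is larger than the real parts of the other unstable eigenvalues, and these are positive. So its coordinate $s$ appears in no resonant nonlinear monomial, and the normal form is
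\begin{equation}
\label{eq:normal}
\dot s=\lambda_ps+Q(y),\qquad \dot y=P(y),\qquad (s,y)\in\real\times\real^{k-1},
\end{equation}
with $P(0)=0$ and $Q(y)=O(|y|^2)$. Choose a Euclidean norm for $y$ and a small ball $B=\{s^2+|y|^2\leq\delta^2\}$ such that $\eta$ vanishes near $B$, $f$ points outward on $\partial B$, and $|y|$ strictly increases for $0<|y|\leq\delta$.

On $B$ we have $\Phi_\eta^t\partial_s=e^{\lambda_pt}\partial_s$ for $t\leq0$. This direction tends to $W(p)$ in backward time, so $W=\real\partial_s$ on $B$. Write $f_W=\kappa\,\partial_s$. The function $\kappa$ is continuous, and its sign is constant along trajectories. If $k=1$, then $f\in W$ on $\calW^u(p)$ and $h$ needs no change. Let $k\geq2$.

The nonconstant trajectories in $\calW^u(p)$ are parameterized by the sphere $\partial B$. Two of them, the \emph{poles}, lie on the $s$-axis. Each of the others, continued as a solution of \eqref{eq:normal}, meets the cylinder $|y|=\delta$ at a single point $(\sigma,\xi)$. This gives smooth coordinates on the sphere minus the poles. Variation of constants shows that $\sigma\to\pm\infty$ at the pole $\pm s>0$. At that pole $\kappa=\lambda_ps$. Hence $\kappa$ has the sign of $\sigma$ when $|\sigma|\geq R$, for $R$ large.

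\underline{A first integral with prescribed monotonicity}. The set $\{x\in S\cap\calA_j:M_h(x)\leq0\}$ is compact. It contains no fixed point and, by induction, no point of $\calA_{j-1}$. The trajectories through it form a compact subset $\calC$ of the sphere. This set avoids the poles, and $\kappa\neq0$ on it. Every other trajectory in $G\cap\calW^u(p)$ has $M_h>0$. Increase $R$ so that $|\sigma|<R$ on $\calC$.

Choose a smooth function $\phi(\sigma,\xi)$ with compact support in $\{|\sigma|<R,\ \kappa\neq0\}$, such that $\kappa\phi\leq0$ everywhere and $\kappa\phi<0$ on $\calC$. Add to it a nonpositive function supported in $R<\sigma<R+1$, chosen so that $\int_\real\phi\,d\sigma$ becomes independent of $\xi$. The inequalities are preserved, since $\kappa>0$ there. For a large constant $V_0$,
\[
V(\sigma,\xi):=V_0+\int_{-\infty}^\sigma\phi(\sigma',\xi)\,d\sigma'
\]
is positive and is constant near each pole. It defines a smooth first integral on $\calW^u(p)\setminus\{p\}$. The time needed to reach the cylinder depends only on $y$. So $\partial_sV$ is a positive multiple of $\phi$ off the axis, and
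\begin{equation}
\label{eq:V}
dV(f_W)\leq0\ \text{ on }\partial B,\qquad dV(f_W)<0\ \text{ on }\calC .
\end{equation}

\underline{The new slowness}. Let $\chi\geq0$ be smooth and supported in $(-1,0)$, with integral one. Define $g(\psi^t(x)):=\chi(t)V(x)$ for $x\in\partial B$ and $t\leq0$. The support of $g$ is disjoint from the compact set $\calA_j\setminus\mathrm{int}\,B$. So $g$ extends to a smooth function $g\geq0$ on $\calX$ that is supported close to $B$, where $\eta=0$, and vanishes near $\calA_j\setminus\mathrm{int}\,B$.

Then $M_g=0$ on $G\cap\calA_{j-1}$. On $\calW^u(p)\setminus\{p\}$, the integral of $g$ along a trajectory equals $V$. For $x\in G\cap\partial B$, \eqref{eq:M} therefore gives
\[
M_g(x)=-\int_{-\infty}^0dg(\partial\psi^t(x)f_W(x))\,dt=-dV(f_W(x)).
\]
By \eqref{eq:V} and the compactness of $\calC$, we have $M_{h+cg}=M_h+cM_g>0$ on $G\cap\calA_j$ for large $c>0$. This completes the induction. The ball $B$ and the support of $g$ can be taken arbitrarily close to $p$, which gives the last assertion.
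\end{proof}

For a given cone field, the choice of $\eta$ is a pointwise problem. For the positive orthant it can be solved explicitly, and it weakens the Kamke inequalities $\partial_jf_i>0$, $i\neq j$.

\begin{cor}
\label{cor:kamke}
Let $\calA\subset\real^n$ be a gradient-like attractor without limit cycles. Suppose that on $\calA$, for all $j$ and all $i,l\neq j$,
\begin{equation}
\label{eq:kamke}
f_i=0\ \Rightarrow\ \partial_jf_i>0,\qquad\quad f_i>0>f_l\ \Rightarrow\ \partial_j\log|f_i/f_l|>0 .
\end{equation}
Then $\Sigma$ is strictly differentially positive in $\calB$ at some speed. For $n=2$, the conclusion holds for every attractor with hyperbolic fixed points on which $\partial_2f_1>0$ where $f_1=0$ and $\partial_1f_2>0$ where $f_2=0$.
\end{cor}

\begin{proof}
At a given point, \eqref{eq:kamke} says that the inequalities $\partial_jf_i+f_i\eta_j>0$, $i\neq j$, have a solution $\eta_j$. They are strict and convex in $\eta$, so a partition of unity gives a smooth solution on $\calA$. The matrix of \eqref{eq:corrected} then has positive off-diagonal entries. The cone criterion for $\calK=\real^n_+$ and Theorem \ref{thm:some} apply.

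For $n=2$ the second condition in \eqref{eq:kamke} is void, and the form $\eta$ exists as before. By (P2), once a nonzero $f$ lies in $\pm\calK$, it remains in the interior of that cone. So each component of $f$ changes sign at most once, and every trajectory in $\calA$ converges to a fixed point in both time directions. At a saddle, the unstable eigenvector lies in $\pm\mathrm{int}\,\calK$ and the stable one lies outside $\pm\calK$. Hence no trajectory joins a saddle to a saddle. Listing sinks, then saddles, then sources shows that $\calA$ is gradient-like.
\end{proof}

The planar statement covers $\dot x_i=a_i(x)F_i(x)$, where $F$ satisfies the strict Kamke inequalities, $a_1,a_2>0$ are arbitrary smooth functions, and the fixed points are hyperbolic. One common change of speed compensates for two independent ones.

\section{Why exclude unstable cycles?}
\label{sec:example}

Theorem \ref{thm:some} fails if one of the sets $\Omega_j$ may be a repelling cycle. On the torus $\calA=\calX=(\real/2\pi\mathbb Z)^2$ consider
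\[
\dot\vartheta=1,\qquad \dot y=\sin y,\qquad \eta:=dy-\sin y\,d\vartheta .
\]
Every trajectory off the cycles $y=0$ and $y=\pi$ goes from the first to the second. The form $\eta$ is neutral, since $\eta(f)=0$.

Let $\zeta:=\sin y\,\partial_y$, with $y\in(-\pi,\pi)$. For each constant $c$, the field $\zeta+(y-c)f$ solves \eqref{eq:corrected}. The field $f+\frac{\sin y}{y}\partial_y$ therefore spans an invariant line bundle $W$, and it extends continuously to the torus without zeros. The exponents on $W$ and on the quotient are $(1,0)$ on $y=0$ and $(0,-1)$ on $y=\pi$. By Lemma \ref{lem:exponents}, condition (ii) of Theorem \ref{thm:some} holds.

The set $G$ is the union of the two annuli $0<\pm y<\pi$. On them, $N$ is spanned by the decaying solution $\zeta+(y\mp\pi)f$, so that $f_W=\pm(\zeta+yf)/\pi$. Let $H(y)$ be the mean of $h$ over $\vartheta$. By linearity and symmetry, the mean of $M_h$ over $\vartheta$ is $M_H$. We have $(dH+H\eta)(\zeta+yf)=\frac{d}{dt}[(1+y)H]$. Letting $T\to\infty$ in \eqref{eq:Minv} gives
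\[
M_H=\pm\,\frac{H(0)-H(\pi)}{\pi}\qquad\text{on } 0<\pm y<\pi .
\]
The numbers $2\pi H(0)$ and $2\pi H(\pi)$ are the periods of the two cycles for $\Sigma_{1/h}$.

Suppose that $\Sigma_{1/h}$ has a dominated splitting. Then $M_h$ has no zero in $G$, so it has opposite signs on the two annuli. By \eqref{eq:DJ}, $D$ has the sign of $M_h$ far along each trajectory. The field $\widehat\bw$ of \eqref{eq:what} is continuous and nonzero on the connected set $|y|<\pi$. Its direction approaches $\bw$ on one side of the cycle $y=\pi$ and $-\bw$ on the other. The dominant bundle is thus not orientable, and no speed makes the system strictly differentially positive.

\section{Conclusions}
\label{sec:conclusions}

The speed affects domination only through the trajectories along which $f$ passes from the dominated bundle to the dominant one, and the effect is measured by an integral that is linear in the slowness. For attractors with hyperbolic fixed points, the absence of such trajectories leaves only normally hyperbolic networks and transversally expanding sets. For gradient-like attractors, all these integrals can be made positive by slowing down near unstable fixed points. When unstable cycles are present, Theorem \ref{thm:melnikov} still gives an exact test for each speed, but the periods of the cycles enter. We have not determined in general when a suitable speed exists in that case.

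\end{document}
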